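# Bisect and Repair: Critic-Free Policy Optimization with Polylogarithmic Dependence on the Response Length

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO and its variants give one advantage to all $T$ tokens of a response, and their convergence guarantees grow polynomially in $T$. We show that no reweighting of whole responses avoids a power of $T$, but that branching from stored prefixes can, without a critic or process rewards. Our main tool is a randomized bisection that selects a token with probability proportional to its squared true advantage. For every policy with Lipschitz scores and every bounded reward, it estimates the part of the policy gradient carried by advantages above a threshold $a$. Accuracy $\epsilon$ costs $\mathrm{poly}(1/a,1/\epsilon,\log T)$ rollouts, in any parameter dimension. If responses contain on average at most $H$ decisive tokens, at unknown and history-dependent positions, then $\widetilde O(H^4\epsilon^{-6})$ rollouts give an $\epsilon$-stationary policy. Every method that samples whole responses from its policy class needs $\Omega(\sqrt T)$ rollouts, even for $H=1$ and constant $\epsilon$. Polynomial dependence on $H$ and on $\log T$ is necessary for all algorithms.

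## 1 Introduction

Group Relative Policy Optimization (GRPO) [1] dispenses with the value critic. As a result, the scores of tokens that have no effect on the reward enter its update as noise. Pang, Luo and Jin [2] quantify this cost for policies with Lipschitz scores. Their trajectory-corrected method, TIC-GRPO, reaches gradient norm $\epsilon$ with $O(T^2\epsilon^{-4})$ rollouts, against $O(T^3\epsilon^{-4})$ for a token-level comparator. Their lower bounds concern three particular estimators. The underlying question remains: must a method that sees only terminal rewards pay a power of $T$, even when few tokens matter?

The answer depends on how rollouts are collected. A power of $T$ is unavoidable when each rollout starts from the prompt. It can be replaced by a power of $\log T$ when rollouts may continue a stored prefix, an operation that autoregressive models support directly.

The natural way to use such continuations is to estimate the value of a few prefixes and bisect towards the place where it changes. This does not give a correct gradient. If one token raises the value and the next lowers it again, probes elsewhere on that response reveal neither. However, the value process is a martingale, so the same rise must persist on other continuations. We use this fact to repair the bisection. The search sometimes regenerates half of its current window, at exactly the rate that restores the missing tokens.

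**Contributions.** We identify the exact output law of the repaired search (Property 4.1). We turn it into a gradient estimator whose variance and cost depend only polylogarithmically on $T$, with no sparsity assumption (Theorem 4.2). This gives a convergence bound for every problem in the class of [2], up to the gradient carried by small advantages (Theorem 5.1). We control that remainder, and the smoothness of the objective, by a decision horizon $H\le T$ (Theorem 5.2). Our lower bounds allow unlimited computation and full knowledge of the policy class (Theorem 5.3). At constant accuracy, the rollout complexities are as follows.

| Access | Upper bound | Lower bound |
|---|---|---|
| Whole responses | $O(T^2)$ for TIC-GRPO [2] | $\Omega(\sqrt T)$, even for $H=1$ |
| Branching | $H^4\,\mathrm{polylog}\,T$ | $\Omega(H+\log T)$ |

**Related work.** One line of work improves the use of whole responses through prefix ratios [3], baselines [4], trajectory reuse [5] or variance reduction. Paczolay et al. [6] obtain the rate $\epsilon^{-3}$ and match it in a black-box oracle model. Our whole-response lower bound concerns the horizon and applies to all these techniques. Vemula et al. [7] contrast the horizon cost of action-space exploration with the dimension cost of parameter-space exploration. Jia et al. [8] compare outcome and process supervision up to polynomial factors in the horizon. Mhammedi et al. [9] show that resets help exploration under value realizability.

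Monte Carlo values at intermediate prefixes are used in the vine variant of TRPO [10] and in VinePPO [11]. The closest procedures to ours are the binary search for a first error in OmegaPRM [12] and Pivotal Token Search [13]. Both bisect a fixed response to produce training labels, and both can miss tokens when the value is not monotone. Bigelow et al. [14] report that single tokens can change the outcome distribution sharply. We know of no earlier bisection method with a guarantee for the policy gradient.

Several ingredients are borrowed. Recursive splitting of a squared mass follows Goldreich and Levin [15]. Our conservation identity is a discrete form of Tanaka's formula, and the repair loop is a Bernoulli race [16]. The precision control combines randomized truncation [17] with adaptive inner sampling [18]. The outer optimizer is due to Cutkosky, Mehta and Orabona [19].

## 2 Preliminaries

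### 2.1 Reinforcement learning setup

A prompt $c$ is drawn from a fixed law on a finite set of any size. The policy $\pi_\theta$ generates tokens $y_1,\dots,y_T$ from a vocabulary $\mathcal V$, with $T,|\mathcal V|\ge2$. Write $s_t=(c,y_{\le t})$, let $P(s_t)$ be its probability, and put $g_t=\nabla\log\pi_\theta(y_t\mid s_{t-1})$. Deterministic padding handles shorter responses and lets us take $T=2^h$ in the upper bounds.

We use the assumptions of [2], with rewards rescaled.

**Assumption 2.1.** The support of the policy does not depend on $\theta$, and each token score is $L$-Lipschitz in $\theta$. Rewards lie in $[0,1]$. They may be deterministic or drawn independently given the response.

Lemma B.1 of [2] shows that, for every unit vector $e$,
$$\|g_t\|^2\le2L\log\frac1{\pi_\theta(y_t\mid s_{t-1})},\qquad \mathbb E[\langle e,g_t\rangle^2\mid s_{t-1}]\le L.\tag{1}$$

Let $V(s)=\mathbb E_\theta[r\mid s]$, $V_t=V(s_t)$ and $A_t=V_t-V_{t-1}$. The process $(V_t)$ is a martingale in $[0,1]$. For $J(\theta)=\mathbb E_\theta[r]$,
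$$\nabla J=\mathbb E\sum_tA_tg_t,\qquad \mathbb E\sum_tA_t^2\le\tfrac14.\tag{2}$$
The inequality also holds for the continuation of any prefix.

### 2.2 Two ways to collect rollouts

A *whole-response method* repeatedly chooses a parameter and receives a fresh response from that policy, with its reward. It may process and reuse its data in any way. This class contains GRPO, TIC-GRPO, PPO with a critic learned from these rewards, and evolution strategies.

A *branching method* may also continue a previously generated prefix under the current policy. Every generation counts as one rollout, however short it is.

### 2.3 Concentration of credit

For $0<a\le1/4$, define
$$\psi_a(A)=A\min\{1,(|A|/a-1)_+\},\qquad \nabla_aJ=\mathbb E\sum_t\psi_a(A_t)g_t .$$
Thus $\nabla_aJ$ keeps advantages above $2a$ and drops those below $a$. We call $\mathcal R_a(\theta)=\|\nabla J-\nabla_aJ\|$ the *remainder*. Also put
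$$\Gamma=\mathbb E\sum_t|A_t|,\qquad k_a=\mathbb E\sum_t\mathbf 1\{|A_t|>a\},\qquad S_a=\mathbb E\sum_t\frac{\mathbf 1\{|A_t|>a\}}{|A_t|}.$$
By (2), every problem satisfies $k_a\le a^{-2}$ and $S_a\le\min\{a^{-3},\Gamma a^{-2}\}$.

At a prefix $s$, group the next tokens $y$ by the value $V(sy)$ and choose a class of largest probability. Its tokens are *neutral*, and all others are *decisive*. The **decision horizon** $H$ is the smallest number, at least one, that bounds the expected count of decisive tokens in the continuation of every prefix, for every $\theta$. Always $H\le T$.

For example, suppose the reward is one exactly when no fatal error occurs, and the error probability at each position does not depend on the earlier wording. Then $H=1$, although every position can be fatal and the wording can have entropy of order $T$.

A problem has *gap* $\Delta\in(0,1]$ if every nonzero advantage has absolute value at least $\Delta$, for every $\theta$.

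Throughout, $C$ denotes a universal constant. The notation $\widetilde O$ hides a fixed power of the logarithm of $T$, $|\mathcal V|$ and the displayed parameters. No bound depends on the dimension of $\theta$.

## 3 The bisect-and-repair estimator

**Crossing mass.** For a height $u\in(0,1)$ and a window $(i,j]$, let
$$M_u(i,j)=|V_j-u|\,\mathbf 1\{(V_i-u)(V_j-u)<0\}.$$

**The ideal search.** We first describe the search as if values could be compared exactly with known numbers.

1. Draw a prompt, a response and $u\sim\mathrm{Unif}(0,1)$. Accept the window $(0,T]$ with probability $M_u(0,T)$. Otherwise return zero.
2. While the current window $(i,j]$ has length greater than one, let $m=(i+j)/2$.
   - *Keep.* If $V_m$ and $V_i$ are on the same side of $u$, move to $(m,j]$.
   - *Repair.* Otherwise repeat the following trial until a window is accepted. Toss a fair coin. On heads, accept $(i,m]$ with probability $M_u(i,m)$. On tails, regenerate tokens $m+1,\dots,j$ from $s_m$ and accept $(m,j]$ with probability $M_u(m,j)$.
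3. At the final window $(t-1,t]$, independently draw $W_1\sim\mathrm{Unif}(a,2a)$ and $W_2$ with density $1/(w\log(1/a))$ on $[a,1]$. Return $s_t$ and the weight
$$\omega=2\operatorname{sign}(A_t)\,\mathbf 1\{|A_t|>W_1\}\left(1+\log(1/a)\,\frac{\mathbf 1\{|A_t|<W_2\}}{W_2}\right).\tag{3}$$

We set $\omega=0$ when Step 1 rejects.

**Tests.** The search needs three kinds of comparison.

- A *side test* compares $V_0$ or $V_m$ with $u$.
- An *acceptance test* for $(i,j]$ draws a fresh $U\sim\mathrm{Unif}(0,1)$ and checks whether $\operatorname{sign}(u-V_i)(V_j-u)>U$. The sign is already known, and the test succeeds with probability $M_u(i,j)$.
- The two *final tests* compare $|A_t|$ with $W_1$ and $W_2$. The sign of $A_t$ is already known.

The *margin* of a test is the distance between the two numbers compared.

**Tests from rollouts.** Fix a tolerance $\xi=2^{-l_*}\le a$, with $l_*$ an integer, and let $\nu=\xi^8/T$. Each test runs in stages $l=1,2,\dots$. Stage $l$ estimates the unknown quantity using $n_l=\lceil2\cdot4^l\log(2/\nu)\rceil$ fresh rollouts from each prefix involved. The test answers once the estimate is more than $2^{-l}$ from the threshold. We also say that the $k$-th trial of a repair loop needs stage $\lceil\log_2k\rceil$.

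**Random budget.** Before the search, independently draw $N\in\{1,\dots,l_*\}$ with $\Pr(N\ge l)=2^{1-l}$. Return $Z=0$ as soon as a stage above $N$ is needed. If the search finishes and $\hat l$ is the largest stage it needed, return
$$Z=2^{\hat l-1}\omega\,\bar g_t,\qquad \bar g_t=g_t\,\mathbf 1\Big\{\pi_\theta(y_t\mid s_{t-1})\ge\frac{\xi}{T|\mathcal V|}\Big\}.\tag{4}$$
The estimator differentiates a single token probability and uses no importance ratios between policies.

## 4 Variance analysis and martingale structure

### 4.1 Conservation of crossing mass

Suppose $V_i<u<V_m$, and put $Y=V_j-u$. The martingale property gives
$$\mathbb E[Y_+\mid s_m]=(V_m-u)+\mathbb E[Y_-\mid s_m].\tag{5}$$
The left side is the mass of the parent window. The right side is the mass of the upward crossing in its first half, plus that of downward crossings in its second half. The repair loop divides the probability in exactly these proportions.

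**Property 4.1 (Output law).** The ideal search ends at position $t$ with prefix $s_t$ with probability exactly $P(s_t)A_t^2/2$.

Lemma A.1 proves this. Exact conservation matters because a constant-factor loss at each of the $\log_2T$ levels would restore a power of $T$.

### 4.2 Upper bounds

**Theorem 4.2 (Gradient estimation, informal).** Under Assumption 2.1, $Z$ estimates $\nabla_aJ$ with bias $\widetilde O(\sqrt L(1+k_a)\xi)$ and second moment $\widetilde O(L(1+S_a))$. Its expected cost is $\widetilde O(\min\{1+\Gamma,1/\xi\})$ rollouts.

Theorem B.1 is the full statement. On every problem, averaging independent copies estimates $\nabla_aJ$ to root mean squared error $\epsilon\sqrt L$, for $\epsilon\le1$, with $\widetilde O(a^{-5}\epsilon^{-3})$ rollouts. With gap $\Delta$, the full gradient is estimated to that accuracy with $\widetilde O(\Delta^{-4}\epsilon^{-2})$ rollouts.

### 4.3 Lower bound for whole responses

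**Proposition 4.3 (Whole-response estimation, informal).** There are one-parameter problems with $H=1$ and gap $1/4$ on which every estimator needs $\Omega(T)$ on-policy whole responses to estimate the gradient to constant accuracy.

Proposition D.2 gives the construction. The factor $T$ in the trajectory-score variance of [2] therefore cannot be removed by a better baseline or control variate computed from those responses.

## 5 Convergence guarantees

### 5.1 Arbitrary problems

The smoothness constant of $J$ can itself be of order $T$. For a general statement we therefore use Goldstein stationarity. Let $\|\nabla J(\theta)\|_\delta$ be the distance from zero to the convex hull of the gradients within distance $\delta$ of $\theta$. We feed $Z$ to the clipped momentum method of [19], written out in Appendix C.

**Theorem 5.1 (General convergence, informal).** Under Assumption 2.1, an expected $\widetilde O(L^{3/2}\delta^{-1}a^{-5}\epsilon^{-4})$ rollouts give
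$$\mathbb E\|\nabla J(\hat\theta)\|_\delta\le\epsilon+2\bar{\mathcal R}_a,$$
where $\bar{\mathcal R}_a$ is the expected remainder averaged along the run.

### 5.2 Bounded decision horizon

The decision horizon controls both the remainder and the smoothness of $J$. It therefore yields a guarantee for the ordinary gradient norm.

**Theorem 5.2 (Polylogarithmic horizon dependence, informal).** Under Assumption 2.1, an expected $\widetilde O(L^3H^4\epsilon^{-6})$ rollouts give $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$. With gap $\Delta$, an expected $\widetilde O(L^2\Delta^{-6}\epsilon^{-4})$ rollouts suffice.

Theorem C.2 contains both results. The algorithm uses $L$ and a bound on $H$ or $\Delta$. It needs no information about where decisive tokens occur. For constant gap, it retains the $\epsilon^{-4}$ rate of TIC-GRPO and replaces $T^2$ by a power of $\log T$.

### 5.3 Lower bounds

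**Theorem 5.3 (Separation, informal).** Every whole-response method needs $\Omega(\sqrt T)$ rollouts to reach a constant gradient norm on some problem with $H=1$, gap $1/4$ and deterministic binary rewards. Even a method that can query arbitrary responses needs $\Omega(\log T)$ queries on these problems. With noisy rewards it needs $\Omega(H/\epsilon^2)$ queries, for $H\le T/101$.

Theorem D.4 gives the constants. Markov's inequality converts our expected rollout counts into fixed budgets with constant success probability, so the upper and lower bounds concern the same task.

## 6 Conclusion

With terminal rewards alone, the worst-case cost of reaching a small constant gradient norm is $T^{\Theta(1)}$ rollouts for whole-response methods and $(H\log T)^{\Theta(1)}$ for branching methods. When few tokens are decisive, changing how rollouts are collected improves the horizon dependence exponentially, which no change of importance weights can do.

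The exponents of $H$, $1/\epsilon$ and $\log T$ in our upper and lower bounds do not match. When $H$ is comparable to $T$, the guarantee of [2] is better than ours. The definition of $H$ uses exact ties between values, while approximate ties are covered only through the remainder in Theorem 5.1. We report no experiments, and the size of that remainder in trained language models is an empirical question.

## Appendix A. The ideal search

There are finitely many prefixes, so almost surely $u$ differs from every value. A *state* of the search is a dyadic window $(i,j]$ together with the prefix $s_j$. Given $u$, the states form a Markov chain.

Given the final state and $u$, each final test satisfies
$$\Pr(\text{margin}\le x)\le8x/|A_t|.\tag{6}$$
This is trivial for $x\ge|A_t|/2$. Otherwise the relevant thresholds exceed $|A_t|/2$, and both $W_1$ and $W_2$ have density at most $2/w$ at $w$.

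**Lemma A.1 (Law and number of tests).**

1. Given $u$, the search visits the state $((i,j],s_j)$ with probability $P(s_j)M_u(i,j)$.
2. The expected total number of repair trials is at most $2h\Gamma$.
3. The expected number of tests with margin at most $x$ is at most $Cx(1+h\Gamma)$.

*Proof.* Part 1 holds at the root by construction. Assume it for $(i,j]$ and fix $s_m$. By symmetry, suppose $V_i<u$. Put $Y=V_j-u$ and $z=V_m-u$.

If $z<0$, the search keeps its prefix and moves right. Here $M_u(i,m)=0$ and $M_u(m,j)=Y_+=M_u(i,j)$, so the claim holds for both children.

If $z>0$, the search enters the repair loop at $s_m$ with probability $P(s_m)\mathbb E[Y_+\mid s_m]$. A trial accepts the left child with probability $z/2$. It accepts the right child with prefix $s_j$ with probability $P(s_j\mid s_m)Y_-/2$. By (5), its total acceptance probability is
$$q=\tfrac12\mathbb E[Y_+\mid s_m]\ge z/2.\tag{7}$$
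Dividing by $q$ and multiplying by the entry probability gives $P(s_m)z$ and $P(s_j)Y_-$. These are the required masses. Integrating over $u$ at a window of length one gives Property 4.1.

For part 2, the loop at $s_m$ contributes $P(s_m)\mathbb E[Y_+\mid s_m]/q=2P(s_m)$ expected trials whenever $u$ lies between $V_i$ and $V_m$. Integrating over $u$ and summing over $s_m$ gives $2\mathbb E|V_m-V_i|$. Windows of equal depth are disjoint, so each depth contributes at most $2\Gamma$.

For part 3, each acceptance test uses a fresh $U$ and has margin at most $x$ with conditional probability at most $2x$. Part 2 bounds their number. The side test for $V_0$ contributes at most $2x$. Since $M_u(i,j)\le|V_j-V_i|$, the side tests at one depth contribute at most
$$\sum_{(i,j]}\mathbb E\int_0^1M_u(i,j)\mathbf 1\{|V_m-u|\le x\}\,du\le2x\Gamma .$$
By (6) and Property 4.1, the final tests contribute at most $8x\Gamma$. ∎

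Define the *difficulty* $D$ of a run as the maximum of the reciprocal margins of its tests and the lengths of its repair loops. The next lemma bounds the difficulty of those runs that end at a large advantage.

**Lemma A.2 (Difficulty).** Let $\kappa=1+\log(1/a)$. For $p\in\{1,2\}$ and $\lambda\ge1$,
$$\mathbb E\big[|\omega|^p\mathbf 1\{D\ge\lambda\}\big]\le C\kappa^ph^2\,\frac{1+\log\lambda}{\lambda}\;\mathbb E\sum_t|A_t|^{1-p}\mathbf 1\{|A_t|>a\}.$$

*Proof.* Condition on $u$ and the final state $((t-1,t],s_t)$, and write $\mathbb E'$ and $\Pr'$ for the conditional law. The windows visited are the dyadic windows containing $t$. Tokens up to the current left endpoint are never regenerated, so $s_t$ determines the values at all left endpoints. Let $\rho(u)$ be the distance from $u$ to the set consisting of these values and $V_t$. This set has at most $h+2$ elements, and $\rho\le|A_t|$.

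*Reversing the chain.* Let $X_0,\dots,X_h$ be the states, and let $z_k$ be the distance from $u$ to the value at the right endpoint of $X_k$. We claim that
$$\mathbb E'[1/z_k]\le1/\rho\qquad(0\le k\le h).\tag{8}$$
This holds for $k=h$. The final state determines the direction of each step and whether it was a keep or a repair. A keep has $z_k=z_{k+1}$.

The outcome of a repair depends on $X_k$ only through $s_m$. By Lemma A.1 and Bayes' rule, given $X_{k+1},\dots,X_h$, the prefix of $X_k$ has law
$$P(s_j\mid s_m)\,Y_+/\mathbb E[Y_+\mid s_m],$$
where we again take $V_i<u$. Hence, by (5),
$$\mathbb E'[1/z_k\mid X_{k+1},\dots,X_h]\le\frac1{\mathbb E[Y_+\mid s_m]}\le\frac1{|V_m-u|}.$$
If the step went left, then $|V_m-u|=z_{k+1}$. If it went right, then $|V_m-u|\ge\rho$. Backward induction proves (8). It also gives $\mathbb E'[1/|V_m-u|]\le1/\rho$ at every midpoint.

*Individual tests.* Now condition on all the states, and consider step $k$ with $z=|V_m-u|$. The indicator that its side test has margin at most $1/\lambda$ is at most $1/(\lambda z)$.

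In a repair loop, the rejected trials are independent of the accepted outcome. By (7), the expected length of the loop is at most $2/z$, so it reaches $\lambda$ with probability at most $2/(\lambda z)$. The expected number of rejected trials with margin at most $1/\lambda$ is at most $(2/\lambda)/q\le4/(\lambda z)$. The accepted trial has margin uniform on $[0,z_{k+1}]$.

Likewise, the root acceptance has margin uniform on $[0,z_0]$. The side test for $V_0$ has margin at least $\rho$, and (6) covers the final tests. A union bound and (8) give
$${\Pr}'(D\ge\lambda)\le\min\{1,Ch/(\lambda\rho(u))\}.$$

*Integration.* For every $v$ and $b\in(0,1]$, we have $\int_0^1\min\{1,b/|u-v|\}\,du\le2b(1+\log(1/b))$. Therefore the integral of the last bound over $u$ is at most $Ch^2(1+\log\lambda)/\lambda$. The joint density of $u$ and the final state is $P(s_t)M_u(t-1,t)\le P(s_t)|A_t|$. Finally, (3) gives
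$$|\omega|\le2\kappa\,\mathbf 1\{|A_t|>a\}/|A_t|.\tag{9}$$
Multiply these bounds and sum over $t$ and $s_t$. ∎

## Appendix B. Bias, second moment and cost

**Theorem B.1 (Gradient estimation).** Under Assumption 2.1, let $0<\xi=2^{-l_*}\le a\le1/4$ and $\mathcal L=\log(T|\mathcal V|/\xi)$. The estimator (4) satisfies
$$\|\mathbb EZ-\nabla_aJ\|\le C\mathcal L^5\sqrt L\,(1+k_a)\xi,\qquad \mathbb E\|Z\|^2\le C\mathcal L^7L(1+S_a).$$
Its expected number of rollouts is at most $C\mathcal L^3\min\{1+\Gamma,1/\xi\}$.

*Proof.* Put $G=\sqrt{2L\mathcal L}$. By (1) and the monotonicity of $p\sqrt{\log(1/p)}$ on $(0,1/2]$,
$$\|\bar g_t\|\le G,\qquad \mathbb E\sum_t\|g_t-\bar g_t\|\le G\xi.\tag{10}$$

*Reduction to accurate estimates.* For the analysis, project each stage-$l$ estimate onto the interval of radius $2^{-l}$ around its mean. By Hoeffding's inequality, a projection changes the estimate with probability at most $\nu$. A budgeted run makes at most $Chl_*/\xi$ estimates. The real and projected algorithms can thus be coupled to agree except with probability $C\xi^6$.

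In both algorithms, $\|Z\|\le2\kappa G\xi^{-2}$ and the cost is at most $Ch\xi^{-3}\log(2/\nu)$. The exceptional event is therefore absorbed by all three claimed bounds. We analyze the projected algorithm.

All its answers are correct, so without a budget it performs the ideal search. Let $\hat l\ge1$ be the largest stage of this unbudgeted run, which is independent of $N$. A test reaches stage $l\ge2$ only if its margin is at most $2^{2-l}$. A loop needs that stage only if its length exceeds $2^{l-1}$. Thus
$$\hat l\ge l\ge2\quad\Longrightarrow\quad D\ge2^{l-2}.\tag{11}$$

*Bias.* For $|A_t|>a$, the last factor in (3) has mean $1+\int_{|A_t|}^1w^{-2}dw=1/|A_t|$. Property 4.1 gives
$$\mathbb E[\omega\bar g_t]=\mathbb E\sum_t\psi_a(A_t)\bar g_t,$$
where $t$ on the left is the selected position. By (10), this is within $G\xi$ of $\nabla_aJ$. Averaging over $N$ gives $\mathbb EZ=\mathbb E[\omega\bar g_t\mathbf 1\{\hat l\le l_*\}]$. By (11) and Lemma A.2 with $p=1$, the omitted part has norm at most $CG\kappa h^2l_*\xi k_a$.

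*Second moment.* Averaging over $N$ again,
$$\mathbb E\|Z\|^2\le G^2\sum_{l=1}^{l_*}2^{l-1}\,\mathbb E\big[\omega^2\mathbf 1\{\hat l\ge l\}\big]\le CG^2\kappa^2h^2l_*^2S_a.$$
Here we used Lemma A.2 with $p=2$ for $l\ge2$, and (9) with Property 4.1 for $l=1$.

*Cost.* By Lemma A.1, the unbudgeted run has on average at most $Ch(1+\Gamma)2^{-l}$ tests that reach stage $l$. Such a stage is executed only if $N\ge l$, and it costs at most $2n_l$ rollouts. Each generation of a response or half-window can be charged to the test that follows it. The expected cost is therefore at most
$$C\sum_{l\le l_*}2^{-l}\,n_l\,h(1+\Gamma)2^{-l}\le C\mathcal L^3(1+\Gamma).$$

For the other bound, condition on $N$. There are at most $h2^N+1$ acceptance tests. Each has a fresh threshold, so its conditional expected cost is at most $C\mathcal L2^N$. There are at most $h+3$ other tests, each costing at most $C\mathcal L4^N$. Since $\mathbb E4^N\le4/\xi$, the expected cost is at most $C\mathcal L^2/\xi$. ∎

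## Appendix C. Objective geometry and convergence

**Lemma C.1 (Geometry).** Let $L_H=5LH\log(T|\mathcal V|)$. Then $\nabla J$ is $4L_H$-Lipschitz, and at every parameter
$$\Gamma\le\sqrt H,\qquad \mathcal R_a\le3a\sqrt{HL_H}.$$

*Proof.* At a prefix $s$, write $\pi_y$ and $g_y$ for the next-token probabilities and scores. Let $\mathcal D$ be the set of decisive tokens, and put
$$q(s)=\sum_{y\in\mathcal D}\pi_y,\qquad I(s)=\sum_{y\in\mathcal D}\pi_y(\|g_y\|^2+L).$$
Apply (1) and the inequality $p\log(1/p)\le p\log b+1/b$ with $b=T|\mathcal V|$. From every starting prefix, this gives
$$\mathbb E\sum_tq(s_{t-1})\le H,\qquad \mathbb E\sum_tI(s_{t-1})\le L_H.\tag{12}$$

*A covariance bound.* If $X_y$ is constant on neutral tokens and $e$ is a unit vector, then
$$|\operatorname{Cov}(X_y,\langle e,g_y\rangle)|^2\le2I(s)\operatorname{Var}(X_y).\tag{13}$$
For $q\ge1/2$, this follows from (1) and $L\le2I(s)$. For $q<1/2$, replace the score on neutral tokens by its conditional mean there, which leaves the covariance unchanged. The score has mean zero, so the new directional second moment is
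$$\sum_{y\in\mathcal D}\pi_y\langle e,g_y\rangle^2+\frac1{1-q}\Big(\sum_{y\in\mathcal D}\pi_y\langle e,g_y\rangle\Big)^2\le2I(s).$$
Cauchy–Schwarz proves (13).

*Variation and remainder.* The advantage has conditional mean zero and is constant on neutral tokens. Hence $\mathbb E|A_t|\le2\mathbb E[|A_t|\mathbf 1\{y_t\in\mathcal D\}]$. Cauchy–Schwarz with (2) and (12) gives $\Gamma\le\sqrt H$.

The variable $A_t-\psi_a(A_t)$ is bounded by $a$ in absolute value and is constant on neutral tokens. Its conditional variance is therefore at most $4a^2q$. Summing (13) over positions gives $\mathcal R_a\le2a\sqrt{2HL_H}$.

*Smoothness.* Restrict $\theta$ to a line with unit direction $e$, and let primes denote derivatives along it. Differentiating $V(s)=\sum_y\pi_yV(sy)$ gives
$$V'(s)=\sum_y\pi_yV'(sy)+\gamma(s),\qquad \gamma(s)=\operatorname{Cov}(V(sy),\langle e,g_y\rangle).$$
By (2), (12) and (13), $\mathbb E\sum_t|\gamma(s_{t-1})|\le b_0:=\sqrt{L_H/2}$ from every prefix. Since $V'_T=0$, it follows that $|V'|\le b_0$ everywhere. Consequently,
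$$\mathbb E\sum_t\operatorname{Var}(V_t'\mid s_{t-1})=\mathbb E\sum_t\big[(V_t')^2-(V'_{t-1}-\gamma(s_{t-1}))^2\big]\le2b_0^2=L_H.\tag{14}$$

All first derivatives are locally Lipschitz. Differentiating again gives, almost everywhere on the line,
$$J''=\mathbb E\sum_t\sum_y\big[\pi_y''V(s_{t-1}y)+2\pi_y'V'(s_{t-1}y)\big].$$
In the first term, subtract the neutral value, using $\sum_y\pi_y''=0$. Since $|\pi_y''|\le\pi_y(\|g_y\|^2+L)$, this term contributes at most $L_H$ in absolute value.

For the second term, note that a $C^1$ function has only countably many zeros at which its derivative is nonzero. So, almost everywhere, tokens with equal values have equal derivatives, and (13) applies to $V'$. By (12) and (14), this term contributes at most $2\sqrt2L_H$.

Thus $|J''|\le4L_H$ almost everywhere on every line. Both $2L_H\|\theta\|^2\pm J(\theta)$ are then convex, which implies that $\nabla J$ is $4L_H$-Lipschitz. ∎

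**The outer method [19].** Suppose $\mathbb E\|Z\|^2\le B^2$ at every parameter. Put
$$K=\lceil4/(\delta\epsilon)\rceil,\quad M=\lceil64B^2/\epsilon^2\rceil,\quad \varrho=\delta/M,\quad \eta=\varrho/(B\sqrt M).$$
Run $K$ consecutive blocks of $M$ steps. Start each block at the current parameter $\theta_0$ with $v_1=0$. At step $n$, set $\theta_n=\theta_{n-1}+v_n$ and draw $w_n$ uniformly from the segment $[\theta_{n-1},\theta_n]$. Compute $Z_n$ at $w_n$, and let $v_{n+1}$ be the projection of $v_n+\eta Z_n$ onto the ball of radius $\varrho$. Return the starting point $\hat\theta$ of a uniformly random block.

**Theorem C.2 (Convergence).** Let Assumption 2.1 hold and $0<\epsilon\le\sqrt L$. The following hold for suitable parameters of the estimator and the outer method.

1. For all $0<a\le1/4$ and $0<\delta\le L^{-1/2}$, an expected $\widetilde O(L^{3/2}\delta^{-1}a^{-5}\epsilon^{-4})$ rollouts give $\mathbb E\|\nabla J(\hat\theta)\|_\delta\le\epsilon+2\bar{\mathcal R}_a$. Here $\bar{\mathcal R}_a$ is the average of $\mathbb E\mathcal R_a(w_n)$ over all steps.
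2. An expected $\widetilde O(L^3H^4\epsilon^{-6})$ rollouts give $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$.
3. With gap $\Delta$, an expected $\widetilde O(L^2\Delta^{-6}\epsilon^{-4})$ rollouts give the same guarantee.

*Proof.* Since $k_a\le a^{-2}$, Theorem B.1 allows a choice with $1/\xi=\widetilde O(\sqrt L/(a^2\epsilon))$ for which $\|\mathbb EZ-\nabla_aJ\|\le\epsilon/4$. The conditional bias of $Z_n$ for $\nabla J(w_n)$ is then at most $b_n=\mathcal R_a(w_n)+\epsilon/4$.

Within a block, nonexpansiveness of the projection gives, for every $\|v\|\le\varrho$,
$$\sum_n\langle Z_n,v-v_n\rangle\le\frac{\varrho^2}{2\eta}+\frac\eta2\sum_n\|Z_n\|^2.$$
Maximizing over $v$ and taking expectations yields
$$\varrho\,\mathbb E\Big\|\sum_nZ_n\Big\|\le\sum_n\mathbb E\langle Z_n,v_n\rangle+\varrho B\sqrt M.$$
The uniform choice of $w_n$ gives
$$\mathbb E\langle Z_n,v_n\rangle\le\mathbb E[J(\theta_n)-J(\theta_{n-1})]+\varrho\,\mathbb Eb_n.$$
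Orthogonality of martingale differences gives $\mathbb E\|\sum_n(Z_n-\nabla J(w_n))\|\le B\sqrt M+\sum_n\mathbb Eb_n$. Hence
$$\mathbb E\Big\|\frac1M\sum_n\nabla J(w_n)\Big\|\le\frac{\mathbb E[J(\theta_M)-J(\theta_0)]}\delta+\frac{2B}{\sqrt M}+\frac2M\sum_n\mathbb Eb_n.$$
Every $w_n$ is within $\delta$ of $\theta_0$. Averaging over blocks and using $0\le J\le1$ proves
$$\mathbb E\|\nabla J(\hat\theta)\|_\delta\le\epsilon+2\bar{\mathcal R}_a.\tag{15}$$

For part 1, take $B^2=\widetilde O(La^{-3})$. Each of the $KM$ steps costs $\widetilde O(1/\xi)$ rollouts in expectation.

For part 2, take $\delta=\epsilon/(4L_H)$ and $a=\epsilon/(6\sqrt{HL_H})$. Lemma C.1 and (15) give $\mathbb E\|\nabla J(\hat\theta)\|\le3\epsilon$. Since $S_a\le\sqrt H/a^2$, we have
$$K=\widetilde O(LH\epsilon^{-2}),\qquad M=\widetilde O(L^2H^{5/2}\epsilon^{-4}).$$
Each step costs $\widetilde O(\sqrt H)$. Multiply these bounds and rescale $\epsilon$.

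For part 3, take the same $\delta$ and $a=\Delta/4$, so that $\mathcal R_a=0$. Equation (2) gives $H\le\Delta^{-2}$, $\Gamma\le\Delta^{-1}$ and $S_a\le\Delta^{-3}$. Thus $K=\widetilde O(L\Delta^{-2}\epsilon^{-2})$ and $M=\widetilde O(L\Delta^{-3}\epsilon^{-2})$, and each step costs $\widetilde O(\Delta^{-1})$. ∎

## Appendix D. Hard instances

### D.1 A hidden decisive token

Let a response begin with a *key* of $m$ fair bits that do not depend on $\theta$. Let it later contain a group of $m$ independent $\pm1$ tokens with common mean $\mu(\theta)\in[-\frac12,\frac12]$, independent of all other tokens. For a function $\iota$ from keys to positions in the group and a sign $b$, set
$$r=\mathbf 1\{y_{\iota(\mathrm{key})}=b\}.$$
The value equals $J=(1+b\mu)/2$ until that token is generated, and equals the reward afterwards. So $H=1$ and the gap is $1/4$, for every $\iota$. If $\|\nabla\mu\|\le1/2$ and $\|\nabla^2\mu\|\le1/2$, then $\log((1\pm\mu)/2)$ has Hessian norm at most $2$, and we may take $L=2$.

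**Lemma D.1.** Let $\iota$ be a uniformly random function. Let $\mathsf P$ be the transcript law of a whole-response method with $n$ rollouts. Let $\mathsf Q$ be the law when the rewards are replaced by independent fair bits. If $\bar y^{(k)}$ is the group average in rollout $k$, then
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le n^22^{-m}+\frac{16n}m+\Big(\frac12\,\mathbb E_{\mathsf Q}\sum_{k\le n}(\bar y^{(k)})^2\Big)^{1/2}.$$

*Proof.* Draw $\iota$ lazily. Until a key repeats, the position is fresh and uniform, so the reward is Bernoulli with mean $(1+\bar y)/2$ given the response and the past. A repeat has probability at most $n^22^{-m}$.

Next replace $\bar y$ by its projection $z$ onto $[-\frac34,\frac34]$. By Chebyshev's inequality, this changes the law by at most $16n/m$ in total variation. The relative entropy of a fair bit with respect to the resulting reward is $-\frac12\log(1-z^2)\le z^2\le\bar y^2$. The chain rule and Pinsker's inequality finish the proof. ∎

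**Proposition D.2 (Whole-response estimation).** Every estimator that uses $n\le T/3000$ whole responses drawn at $\theta=0$ has error at least $1/4$, with probability at least $2/5$, on some one-parameter problem with $L=2$, $H=1$ and gap $1/4$.

*Proof.* Take $m=\lfloor T/2\rfloor$ and $\mu=\frac12\sin\theta$, so that $J'(0)=b/4$. Here $\mathbb E\bar y^2=1/m$ and $n\le m/1000$. Lemma D.1 gives total variation at most $0.05$ for either $b$. Under $\mathsf Q$, the estimate fails to have sign $b$ with probability at least $1/2$ for one choice of $b$. Fix that $b$, and then a worst-case $\iota$. ∎

### D.2 Lower bounds for stationarity

We need a policy class in which no parameter is nearly stationary for many rewards at once. For odd $d$, $\theta\in\mathbb R^d$ and $j=1,\dots,d$, define
$$\mu_j(\theta)=\frac1{2d}\sum_{k=1}^d\cos\big(\sqrt d\,\theta_k-2\pi jk/d\big).$$

**Lemma D.3.** At every $\theta$, each of $|\mu_j|$, $\|\nabla\mu_j\|$ and $\|\nabla^2\mu_j\|$ is at most $1/2$. Moreover, $\sum_j\mu_j^2\le1/4$, and $\|\nabla\mu_j\|>1/4$ for all but at most four indices $j$.

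*Proof.* The first three bounds follow by differentiation, since the Hessian is diagonal. The number $2\mu_j$ is the real part of the $j$-th normalized Fourier coefficient of the unimodular sequence $(e^{\mathrm i\sqrt d\theta_k})_k$. Parseval's identity bounds the sum of squares.

Also, $\|\nabla\mu_j\|^2=\frac18(1-\operatorname{Re}f_{2j})$, where $f$ is the normalized Fourier transform of $(e^{2\mathrm i\sqrt d\theta_k})_k$. Doubling permutes the residues modulo $d$. By Parseval's identity, at most four indices have $\operatorname{Re}f_{2j}\ge1/2$. ∎

**Theorem D.4 (Separation).** Each statement holds for a known binary policy class with $L=2$ and one prompt, against all randomized algorithms.

1. Let $T\ge101\cdot102$. Every whole-response method with $n\le\sqrt T/200$ rollouts has $\|\nabla J(\hat\theta)\|>1/8$, with probability at least $2/3$, for some deterministic binary reward with $H=1$ and gap $1/4$.
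2. For the same $T$, this conclusion also holds for every method that queries at most $\frac12\log_2T-5$ arbitrary responses.
3. Let $H_0$ be an integer with $1\le H_0\le T/101$, and let $\epsilon\le1/80$. Every method that queries $n\le10^{-5}H_0/\epsilon^2$ arbitrary responses has $\|\nabla J(\hat\theta)\|>\epsilon$, with probability at least $1/2$, for some Bernoulli reward with $H\le H_0$.

*Proof. Part 1.* Let $d$ be the largest odd integer with $d^2+d\le T$. Then $d\ge\max\{101,\sqrt T/2\}$ and $n\le d/100$. A response consists of a key of $d$ bits and $d$ independent groups of $d$ tokens, followed by padding. Group $j$ has mean $\mu_j(\theta)$.

Choose $j$ uniformly and place the hidden token in group $j$, with $b=1$ and random $\iota$. Then $J=(1+\mu_j)/2$. By Lemma D.3, any output has gradient norm at most $1/8$ for at most four indices.

The law $\mathsf Q$ does not depend on $j$. At every sampling parameter, the group averages satisfy
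$$\frac1d\sum_j\mathbb E\bar y_j^2\le\frac1d\sum_j\mu_j^2+\frac1d\le\frac5{4d}.$$
By Lemma D.1 and Jensen's inequality, the average success probability is at most
$$\frac4d+n^22^{-d}+\frac{16n}d+\sqrt{\frac{5n}{8d}}<\frac13.$$
Some fixed pair $(j,\iota)$ has success probability no larger than this average.

*Part 2.* Use the same family and fix $\iota$. Given all the algorithm's randomness, $n$ binary answers allow at most $2^n$ outputs. Each succeeds for at most four indices. The average success probability is at most $4\cdot2^n/d<1/3$.

*Part 3.* Take $d=101$ groups of $m=H_0$ tokens, with no key. Choose $j$ and $\phi\in[0,2\pi)$ uniformly. Let the reward be Bernoulli with mean
$$\tfrac12+\beta\cos(\sqrt m\,\bar y_j+\phi),\qquad \beta=20\epsilon/\sqrt m\le\tfrac14.$$
Only group $j$ changes the value, so $H\le m$. With $f(\mu)=\cos(m^{-1/2})+\mathrm i\mu\sin(m^{-1/2})$,
$$J=\tfrac12+\beta\operatorname{Re}\big[e^{\mathrm i\phi}f(\mu_j)^m\big].$$
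The derivative of $f^m$ has modulus at least $m\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\ge0.4\sqrt m$. After multiplication by $e^{\mathrm i\phi}$, its real part has at least half that modulus with probability $2/3$. By Lemma D.3, any fixed output therefore has gradient norm at most $\beta\sqrt m/20=\epsilon$ with probability at most $1/3+4/101$.

A fair bit has relative entropy at most $4\beta^2$ with respect to the reward of any query. The transcript is thus within $\sqrt{2n\beta^2}<0.1$ in total variation of one that is independent of $(j,\phi)$. The average success probability is below $1/2$, so some fixed $(j,\phi)$ proves the claim. ∎
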